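\documentclass[11pt,a4paper]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sn}{\sigma_{\rm noise}}

\begin{document}
\begin{center}
{\Large Bayesian Optimization of Robustness Measures on Finite Domains: Randomized GP-UCB Attains the Optimal Logarithmic Regret}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Randomized robustness measure GP-UCB (RRGP-UCB) maximizes a robustness measure of a Gaussian process sample path without a tuned confidence parameter.
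On a finite domain, Inatsu (2025) bounded the expected cumulative regret of its estimated solutions by $O(\sqrt{T\gamma_T})=O(\sqrt{T\log T})$.
A bound for the latest estimate was left open for all measures except the expectation.
We determine the exact order of both quantities for the unchanged algorithm.
For every nonsingular kernel matrix, the estimate at round $t$ has expected regret $O(1/t)$, so the expected cumulative regret is $O(\log T)$.
No algorithm achieves a smaller order.
The result covers the expectation, worst-case, best-case, value-at-risk, conditional value-at-risk, distributionally robust expectation and mean absolute deviation measures.
For piecewise linear measures, we also prove an $O(\log^{7/2}T)$ bound that allows singular kernel matrices and uncontrollable environmental variables.
The constants depend on the prior, and we show that this dependence is unavoidable.
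\end{abstract}

\section{Introduction}
We study how quickly a robust design can be identified from noisy evaluations of an expensive function $f(x,w)$.
The user chooses the design variable $x\in\X$, while the environmental variable $w\in\Omega$ is outside the user's control once the design is deployed.
A robustness measure $\rho$, such as a mean, a minimum or a quantile, summarizes the function $f(x,\cdot)$ by one number. The problem is to find
$$
x^\ast\in\argmax_{x\in\X}F(x),\qquad F(x)=\rho(f(x,\cdot)).
$$

Bayesian optimization (BO) places a Gaussian process (GP) prior on $f$.
The GP upper confidence bound method (GP-UCB) of \citet{srinivas} is well suited to this problem, because credible intervals for $f$ yield credible intervals for $F$ even when $F$ is not Gaussian.
\citet{takeno23} showed that its confidence parameter need not grow with time if it is drawn from a shifted exponential distribution.
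\citet{inatsu25} combined these ideas in RRGP-UCB.
For the standard measures on a finite domain with $N$ points, the main theorem of that paper bounds the expected cumulative regret of the estimated solutions by $O(\sqrt{T\gamma_T\log N})$, where $\gamma_T$ is the maximum information gain.

That analysis charges the width of a credible interval in every round.
However, a narrow interval can lead to a wrong estimate only if two designs are nearly tied, and near ties are rare under the prior.
We show that the true order of the regret is $\log T$.
The main difficulty is that RRGP-UCB almost stops evaluating designs that look inferior, so their intervals stay wide and an underestimated optimum can be overlooked for a long time.

\subsection{Related Work}
Confidence bound methods have been analyzed for worst-case objectives \citep{bogunovic}, distributionally robust objectives \citep{kirschner}, value-at-risk \citep{nguyen} and general measures \citep{inatsu24}.
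Their general cumulative regret bounds are of order at least $\sqrt T$.
For BO without environmental variables, \citet{iwazaki}, \citet{takeno26} and \citet{zheng} sharpened the information gain analysis to $\sqrt T$, up to logarithmic factors, on continuous domains. The last of these works includes randomized GP-UCB.
These three works concern the regret of the evaluated points.
\citet{kim} bound the regret of the posterior mean maximizer for functions in a reproducing kernel Hilbert space. They add separate exploration steps and obtain rates no faster than $t^{-1/2}$.

Faster Bayesian rates are known for bandits with finitely many arms.
\citet{lai} showed that, for regular priors, the optimal cumulative regret of the evaluated arms has order $\log^2T$; see also \citet{rusmevichientong} and \citet{atsidakou}.
The idea of averaging over small gaps under the prior comes from this literature.

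The two closest works are \citet{inatsu25}, whose algorithm and regret we use, and \citet{komiyama}.
The latter proved that the optimal Bayesian simple regret for Bernoulli arms has order $1/T$.
Their algorithm knows $T$ and spends a fixed fraction of its budget on every arm, so all means are estimated to accuracy $T^{-1/2}$.
Thus the rate $1/T$ is known in that simpler model, at the price of linear regret at the evaluated arms.
We obtain this rate for nonlinear measures of correlated values, with an algorithm that has no forced exploration and whose evaluated designs have regret only $O(\log^2T)$.

\subsection{Contribution}
Table \ref{tab:rates} compares the bounds. Our contributions are the following.
\begin{itemize}
\item We prove $\E[r_t]=O(1/t)$ and $\E[R_T]=O(\log T)$ for RRGP-UCB when the kernel matrix is nonsingular. For such kernels and the measures in Lemma \ref{lem:examples}, this also settles the question on $\E[r_t]$ raised after Theorem 4.3 of \citet{inatsu25}.
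\item We prove matching lower bounds for all algorithms, for each such prior and measure.
\item For the six measures in Corollary 4.1 of \citet{inatsu25}, we obtain polylogarithmic cumulative regret without any additional condition on the kernel.
\item We show that a logarithmic bound requires both a nondegeneracy condition on the measure and a constant that depends on the prior.
\end{itemize}

\begin{table}[t]
\centering
\caption{Expected regret of the estimated solution for a fixed prior on a finite domain.}
\label{tab:rates}
\small
\begin{tabular}{l||c|c|c}\hline
Result & Kernel matrix & $\E[R_T]$ & $\E[r_t]$\\ \hline\hline
\citet{inatsu25} & any & $O(\sqrt{T\log T})$ & $O(\sqrt{(\log t)/t})$, expectation only\\
Theorem \ref{thm:main} & nonsingular & $O(\log T)$ & $O(1/t)$\\
Theorem \ref{thm:lower} (any algorithm) & nonsingular & $\ge c\log T$ & $\ge c/t$\\
Theorem \ref{thm:singular} & any & $O(\log^{7/2}T)$ & --\\ \hline
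\end{tabular}
\end{table}

\section{Preliminary}
\paragraph{Problem Setup}
The sets $\X$ and $\Omega$ are finite, $|\X|\ge2$, and $N=|\X\times\Omega|$.
In round $s$ we observe $y_s=f(x_s,w_s)+\varepsilon_s$.
Unless stated otherwise, the algorithm chooses both $x_s$ and $w_s$ (the simulator setting).
A robustness measure is a map $\rho:\mathbb R^\Omega\to\mathbb R$.
Given a known distribution $P$ on $\Omega$ and $\alpha\in(0,1)$, the \emph{six standard measures} of $g\in\mathbb R^\Omega$ are $\E_P[g]$, $\min_wg(w)$, $\max_wg(w)$, and
\begin{gather*}
{\rm VaR}_\alpha(g)=\inf\{u:P(g\le u)\ge\alpha\},\qquad
{\rm CVaR}_\alpha(g)=\frac1\alpha\int_0^\alpha{\rm VaR}_{\alpha'}(g)\,d\alpha',\\
{\rm MAD}(g)=\E_P\bigl|g-\E_P[g]\bigr|.
\end{gather*}
This integral form of CVaR is the one used for the credible bounds in \citet{inatsu25}.

\paragraph{Regularity Assumption}
Throughout, $f\sim\mathcal N(0,K)$, where the $N\times N$ kernel matrix $K$ has diagonal entries at most $1$.
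The noises are independent $\mathcal N(0,\sn^2)$ variables with $\sn>0$, and they are independent of $f$.

\paragraph{Gaussian Process}
We write $\mu_s(x,w)$ and $\sigma_s^2(x,w)$ for the posterior mean and variance after $s$ observations.
Let $\gamma_T$ be the maximum of $\frac12\log\det(I+\sn^{-2}K_T)$ over the kernel matrices $K_T$ of $T$ inputs, with repetitions allowed.
Since $K_T$ has rank at most $N$ and trace at most $T$, we have $\gamma_T\le\frac N2\log(1+T/\sn^2)$.
By Lemmas 5.3 and 5.4 of \citet{srinivas} and their proofs, every sequence of inputs satisfies
\begin{equation}\label{eq:mig}
\sum_{s=1}^T\sigma_{s-1}^2(x_s,w_s)\le C_1\gamma_T,\qquad C_1=2/\log(1+\sn^{-2}).
\end{equation}

\paragraph{Notations}
Let $n_s(x)$ be the number of evaluations of design $x$ before round $s$, and put
$$
a_s(x)=\rho(\mu_{s-1}(x,\cdot)),\qquad m_s=\max_xa_s(x),\qquad d_s(x)=\max_w\sigma_{s-1}(x,w).
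$$
Let $b_0=\sqrt{2\log N}$, so that $b_0>1$.
A \emph{box} is a product $B=\prod_w[l_w,u_w]\subset\mathbb R^\Omega$, and its enlargement by $\epsilon\ge0$ is $B^\epsilon=\prod_w[l_w-\epsilon,u_w+\epsilon]$.

\section{The RRGP-UCB Method}
This section recalls Algorithm 1 of \citet{inatsu25}. Ties are broken in a fixed order.

\subsection{Credible Interval for Robustness Measures}
For a level $b\ge0$, let $B_s(x;b)$ be the box with sides $\mu_{s-1}(x,w)\pm b\,\sigma_{s-1}(x,w)$.
The algorithm uses bounds with $L_s(x;b)\le\rho(g)\le U_s(x;b)$ for all $g\in B_s(x;b)$.
The following choices, due to \citet{inatsu24}, are the ones used in \citet{inatsu25}.
For a monotone measure, the bounds on a box are $\rho(l)$ and $\rho(u)$.
For MAD, they are $\E_P[\min_{z\in I_w}|z|]$ and $\E_P[\max_{z\in I_w}|z|]$, where $I_w=[l_w-\E_P[u],\,u_w-\E_P[l]]$.
Linear combinations are handled by interval arithmetic.
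For the six standard measures,
\begin{equation}\label{eq:width}
U_s(x;b)-L_s(x;b)\le2\Lambda\,b\,d_s(x),
\end{equation}
with $\Lambda=2$ for MAD and $\Lambda=1$ otherwise.

\subsection{Estimation of Optimal Solution}
The estimate in round $s$ is $\hat x_s=\argmax_xa_s(x)$.

\subsection{Acquisition Function}
Draw $\xi_s\sim\chi_2^2$ independently of everything else, and let $\beta_s=2\log N+\xi_s$. Thus
\begin{equation}\label{eq:beta}
\Prob(\sqrt{\beta_s}>b)=Ne^{-b^2/2}\qquad(b\ge b_0).
\end{equation}
With all bounds taken at level $\sqrt{\beta_s}$, the algorithm selects
\begin{gather*}
\tilde x_s=\argmax_x\bigl(U_s(x)-\max_{x'}L_s(x')\bigr)_+,\\
x_s=\argmax_{x\in\{\tilde x_s,\hat x_s\}}\bigl(U_s(x)-L_s(x)\bigr),\qquad
w_s=\argmax_w\sigma_{s-1}(x_s,w).
\end{gather*}

\section{Theoretical Analysis}
All proofs are in Appendix \ref{app:proofs}.
Following \citet{inatsu25}, we measure the regret at the estimated solution:
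$$
r_t=F(x^\ast)-F(\hat x_t),\qquad R_T=\sum_{t=1}^Tr_t.
$$
Expectations are over $f$, the noise and the randomization.
Under \eqref{eq:width}, Theorem 4.1 of that paper states that
\begin{equation}\label{eq:old}
\E[R_T]\le4\Lambda\sqrt{C_1(2\log N+2)\,T\gamma_T}.
\end{equation}
Our sharp bound uses the following nondegeneracy condition.

\begin{assumption}\label{asp}
The matrix $K$ is nonsingular.
The bounds have the form $U_s(x;b)=\overline\rho(B_s(x;b))$ and $L_s(x;b)=\underline\rho(B_s(x;b))$.
There are $\kappa,\Lambda,M>0$ such that, for every box $B$, $g\in\mathbb R^\Omega$ and $\epsilon>0$:
\begin{enumerate}
\item[(a)] $\overline\rho(\{g\})=\underline\rho(\{g\})=\rho(g)$, and $\overline\rho$ and $-\underline\rho$ are nondecreasing under inclusion;
\item[(b)] $\kappa\epsilon\le\overline\rho(B^\epsilon)-\overline\rho(B)\le\Lambda\epsilon$ and $\underline\rho(B)-\underline\rho(B^\epsilon)\le\Lambda\epsilon$;
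\item[(c)] $\rho(g+v)\ge\rho(g)+\kappa\epsilon$ for some $v$ with $\|v\|_\infty\le\epsilon$;
\item[(d)] $\Prob(|F(x)-F(x')|\le\epsilon)\le M\epsilon$ for all $x\ne x'$.
\end{enumerate}
\end{assumption}

For the usual measures, only the condition on $K$ has to be checked. It holds, for example, for Gaussian and Mat\'ern kernels on distinct points.

\begin{lemma}\label{lem:examples}
If $K$ is nonsingular, Assumption \ref{asp} holds in each of the following cases.
\begin{enumerate}
\item[(i)] $\rho$ is nondecreasing, and for some $\kappa>0$ we have $\rho(g+u\ind)=\rho(g)+\kappa u$ for all $g$ and $u\in\mathbb R$. This includes the first five standard measures, their infima over any family of distributions, and positive combinations of these.
\item[(ii)] $\rho={\rm MAD}$, and $P$ is not a point mass.
\item[(iii)] $\rho=\E_P-\alpha\,{\rm MAD}$ for some $\alpha\ge0$.
\end{enumerate}
\end{lemma}

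Under Assumption \ref{asp}, the letters $c$ and $C$ denote positive constants that depend only on $K$, $\sn$, $|\X|$, $|\Omega|$, $\kappa$, $\Lambda$ and $M$. Their values may change between occurrences.

\begin{theorem}\label{thm:main}
Under Assumption \ref{asp}, RRGP-UCB satisfies, for all $t,T\ge1$,
$$
\E[r_t]\le\frac Ct,\qquad\E[R_T]\le C(1+\log T).
$$
\end{theorem}

The proof has two main parts.
First, the Gaussian tail at level $b$ is smaller than the density of $\sqrt{\beta_s}$ at $b$ by a factor of order $b^2$.
We can therefore charge the risk of overlooking a poorly explored design to its evaluations, at the price $d_s(x_s)/\beta_s$ per evaluation.
The proof of \eqref{eq:old} pays $\sqrt{\beta_s}\,d_s(x_s)$.
Second, we show that these prices have bounded expected sum over the rounds in $(t/2,t]$.

The next theorem shows that both orders are optimal.

\begin{theorem}\label{thm:lower}
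Under Assumption \ref{asp}, every algorithm, with any rule for choosing $\hat x_t$, satisfies $\E[r_t]\ge c/t$ for all $t\ge1$. Hence $\E[R_T]\ge c\log(T+1)$.
\end{theorem}

The optimal rate does not require many evaluations of poor designs.

\begin{cor}\label{cor:query}
Under Assumption \ref{asp}, RRGP-UCB also satisfies
$$
\E\Bigl[\sum_{s=1}^T\bigl(F(x^\ast)-F(x_s)\bigr)\Bigr]\le C(1+\log T)^2.
$$
\end{cor}

For a fixed bandit instance, logarithmic regret at the evaluated arms rules out the optimal exponential decay of the simple regret \citep{bubeck}.
Theorem \ref{thm:main} and Corollary \ref{cor:query} show that, on average over the prior, the optimal simple regret is compatible with the order $\log^2T$ of \citet{lai}.

\subsection{Extension to Other Settings}
\paragraph{Singular Kernel Matrices and the Uncontrollable Setting}
We call $\rho$ \emph{piecewise linear} if there is a finite set $\Psi$ of linear forms with $\rho(g)\in\{\psi(g):\psi\in\Psi\}$ for every $g$.
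The six standard measures and their linear combinations have this property.
Let $\mathcal L$ be the set of forms $\ell(f)=\psi(f(x,\cdot))-\psi'(f(x',\cdot))$, with $\psi,\psi'\in\Psi$ and $x\ne x'$, whose prior standard deviation $v_\ell$ is positive.
In the uncontrollable setting, $w_s$ is drawn from $P$ independently of everything else.

\begin{theorem}\label{thm:singular}
Let $K$ be arbitrary, let $\rho$ be piecewise linear, and suppose that \eqref{eq:width} holds.
There is an absolute constant $C_0$ such that RRGP-UCB satisfies
$$
\E[R_T]\le C_0\sum_{\ell\in\mathcal L}\left(\frac{\Lambda^2C_1\gamma_T\log^{5/2}(NT)}{v_\ell}+v_\ell\sqrt{\log N}\right)=O(\log^{7/2}T).
$$
In the uncontrollable setting with $p_{\min}=\min_wP(\{w\})>0$, the same bound holds with $C_1/p_{\min}$ in place of $C_1$.
\end{theorem}

\paragraph{Limits of the Improvement}
The bound \eqref{eq:old} needs only \eqref{eq:width}, and it is uniform over kernels.
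The next theorem shows that the exponent $1/2$ cannot be lowered if either feature is kept.

\begin{theorem}\label{thm:limits}
Let $|\X|=2$, $|\Omega|=1$ and $\sn=1$. There is an absolute constant $c>0$ for which the following hold for every algorithm.
\begin{enumerate}
\item[(i)] If $\rho(g)=g$ and $K=I/T$, then $\E[R_T]\ge c\sqrt T$.
\item[(ii)] For $K=I$ and a fixed $1$-Lipschitz measure $\rho$, whose exact bounds satisfy \eqref{eq:width}, we have $\E[r_t]\ge c\,t^{-1/2}\log^{-4}t$ for all large $t$.
\end{enumerate}
\end{theorem}

\section{Conclusion}
For nonsingular priors on finite domains and the usual robustness measures, RRGP-UCB has expected regret $\Theta(1/t)$ and expected cumulative regret $\Theta(\log T)$.
Both orders are optimal, and there is no need to select among past estimates.

Three limitations remain.
First, the constant in Theorem \ref{thm:main} is not optimized and deteriorates with $N$ and $\|K^{-1}\|$, so \eqref{eq:old} can be the better bound for short runs.
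Second, for singular kernels and in the uncontrollable setting, we have not determined the exact power of $\log T$.
Third, our results do not cover continuous domains or the probability threshold measure.

\begin{thebibliography}{99}\small
\bibitem[Agrawal and Goyal(2013)]{agrawal} Agrawal, S. and Goyal, N. (2013). Further optimal regret bounds for Thompson sampling. \emph{AISTATS}.
\bibitem[Atsidakou et~al.(2023)]{atsidakou} Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C., and Sanghavi, S. (2023). Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136.
\bibitem[Bogunovic et~al.(2018)]{bogunovic} Bogunovic, I., Scarlett, J., Jegelka, S., and Cevher, V. (2018). Adversarially robust optimization with Gaussian processes. \emph{NeurIPS}.
\bibitem[Bubeck et~al.(2011)]{bubeck} Bubeck, S., Munos, R., and Stoltz, G. (2011). Pure exploration in finitely-armed and continuous-armed bandits. \emph{Theoretical Computer Science}, 412.
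\bibitem[Inatsu(2025)]{inatsu25} Inatsu, Y. (2025). Bayesian optimization of robustness measures under input uncertainty: A randomized Gaussian process upper confidence bound approach. arXiv:2504.03172.
\bibitem[Inatsu et~al.(2024)]{inatsu24} Inatsu, Y., Takeno, S., Hanada, H., Iwata, K., and Takeuchi, I. (2024). Bounding box-based multi-objective Bayesian optimization of risk measures under input uncertainty. \emph{AISTATS}.
\bibitem[Iwazaki(2025)]{iwazaki} Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.
\bibitem[Kim et~al.(2026)]{kim} Kim, H., Hong, J., and Lee, K. (2026). Exploration strategies for Gaussian process bandit optimization with inference regret guarantees. arXiv:2610.16187.
\bibitem[Kirschner et~al.(2020)]{kirschner} Kirschner, J., Bogunovic, I., Jegelka, S., and Krause, A. (2020). Distributionally robust Bayesian optimization. \emph{AISTATS}.
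\bibitem[Komiyama et~al.(2021)]{komiyama} Komiyama, J., Ariu, K., Kato, M., and Qin, C. (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.
\bibitem[Lai(1987)]{lai} Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics}, 15.
\bibitem[Nguyen et~al.(2021)]{nguyen} Nguyen, Q. P., Dai, Z., Low, B. K. H., and Jaillet, P. (2021). Value-at-risk optimization with Gaussian processes. \emph{ICML}.
\bibitem[Rusmevichientong and Tsitsiklis(2010)]{rusmevichientong} Rusmevichientong, P. and Tsitsiklis, J. N. (2010). Linearly parameterized bandits. \emph{Mathematics of Operations Research}, 35.
\bibitem[Srinivas et~al.(2010)]{srinivas} Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. \emph{ICML}.
\bibitem[Takeno et~al.(2023)]{takeno23} Takeno, S., Inatsu, Y., and Karasuyama, M. (2023). Randomized Gaussian process upper confidence bound with tighter Bayesian regret bounds. \emph{ICML}.
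\bibitem[Takeno and Iwazaki(2026)]{takeno26} Takeno, S. and Iwazaki, S. (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
\bibitem[Zheng(2026)]{zheng} Zheng, Y. (2026). Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}\label{app:proofs}
Let $\E_{s-1}$ denote conditioning on the first $s-1$ rounds, and let $\G_s$ be the $\sigma$-field generated by those rounds and $\beta_s$.
The posterior of $f$ is the same under both conditionings.
Define
$$
Z_s=\max\Bigl\{b_0,\ \max_{x,w}\frac{|f(x,w)-\mu_{s-1}(x,w)|}{\sigma_{s-1}(x,w)}\Bigr\},
$$
with the convention $0/0=0$. A union bound and the Gaussian tail inequality give
\begin{equation}\label{eq:tail}
\Prob(Z_s>z\mid\G_s)\le\sqrt{2/\pi}\;Ne^{-z^2/2}/z\qquad(z\ge b_0).
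\end{equation}
Since $b_0\ge\sqrt{2\log2}$, it follows that $\Prob(Z_s=b_0\mid\G_s)\ge1/4$.

\subsection{Proof of Lemma \ref{lem:examples}}
\begin{proof}
In case (i), conditions (a)--(c) are immediate with $\Lambda=\kappa$.

For MAD, the intervals $I_w$ increase with the box. Enlarging the box by $\epsilon$ enlarges each $I_w$ by $2\epsilon$ on both sides.
The upper bound then rises by exactly $2\epsilon$, and the lower bound falls by at most $2\epsilon$.
This gives (a) and (b) in case (ii). In case (iii) it gives (a)--(c) with $\kappa=1$, $\Lambda=1+2\alpha$ and $v=\epsilon\ind$.

Next, in case (ii), ${\rm MAD}(g)$ is the maximum of the linear forms $\E_P[(\zeta-\E_P[\zeta])g]$ over the sign vectors $\zeta\in\{-1,1\}^\Omega$ that are not constant on the support of $P$.
These finitely many forms are nonzero, so (c) holds for any $\kappa$ not exceeding their smallest $\ell_1$-norm.
Moreover, $F(x)-F(x')$ always equals one of finitely many nondegenerate Gaussian variables, which gives (d).

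It remains to check (d) in cases (i) and (iii). Let $\ind_x$ be the indicator vector of $\{x\}\times\Omega$.
Write $f=f^\perp+Y\ind_x$, where $Y=\ind_x^\top K^{-1}f/\ind_x^\top K^{-1}\ind_x$ is a nondegenerate Gaussian variable independent of $f^\perp$.
Then $F(x)-F(x')$ equals $\kappa Y$ plus a function of $f^\perp$, so it has a bounded density.
\end{proof}

\subsection{Auxiliary Lemmas}
Assumption \ref{asp} is in force from here through Appendix \ref{app:query}.
By (a) and (b), $\rho$ is $\Lambda$-Lipschitz in the maximum norm, $U_s(x;0)=a_s(x)$, inequality \eqref{eq:width} holds, and
\begin{equation}\label{eq:cover}
F(x)\le U_s(x;Z_s),\qquad|F(x)-a_s(x)|\le\Lambda Z_sd_s(x).
\end{equation}
Let $k_\ast=\|K^{-1}\|\ge1$. Every posterior covariance has the form $\Sigma=(K^{-1}+\Gamma)^{-1}$, where $\Gamma$ is diagonal and $\sn^2\Gamma_{ii}$ is the number of observations at input $i$. We have
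\begin{equation}\label{eq:precision}
1+\Gamma_{ii}\le1/\Sigma_{ii}\le k_\ast+\Gamma_{ii}.
\end{equation}
The left inequality follows by discarding the observations at other inputs. The right one follows from $1/\Sigma_{ii}\le(\Sigma^{-1})_{ii}$.

\begin{lemma}\label{lem:var}
Under RRGP-UCB, for all $s,x,w$ and $0\le b\le b'$,
\begin{gather}
\Bigl|\sigma_{s-1}^{-2}(x,w)-\frac{n_s(x)}{|\Omega|\sn^2}\Bigr|\le C,\qquad c\le\sigma_{s-1}(x,w)\sqrt{1+n_s(x)}\le C,\label{eq:count}\\
c(b'-b)d_s(x)\le U_s(x;b')-U_s(x;b)\le\Lambda(b'-b)d_s(x),\label{eq:slope}\\
\max\{d_s(\tilde x_s),d_s(\hat x_s)\}\le Cd_s(x_s).\label{eq:query}
\end{gather}
Moreover, $\tilde x_s$ maximizes $U_s(\cdot\,;\sqrt{\beta_s})$.
\end{lemma}
\begin{proof}
When $(x,w)$ is selected, it has the largest variance in $\{x\}\times\Omega$. By \eqref{eq:precision}, its count then exceeds that of any $(x,w')$ by at most $\sn^2k_\ast$.
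The counts within a design therefore always differ by at most $\sn^2k_\ast+1$, and \eqref{eq:count} follows from \eqref{eq:precision}.

The box $B_s(x;b')$ lies between the enlargements of $B_s(x;b)$ by $(b'-b)\min_w\sigma_{s-1}(x,w)$ and by $(b'-b)d_s(x)$. Together with (a), (b) and \eqref{eq:count}, this gives \eqref{eq:slope}.
Hence the width $U_s(x;b)-L_s(x;b)$ lies between $c\,b\,d_s(x)$ and $2\Lambda b\,d_s(x)$, which gives \eqref{eq:query}.
Since the widths are positive, $\max_xU_s>\max_xL_s$, and the positive part in the definition of $\tilde x_s$ has no effect.
\end{proof}

The next lemma transfers condition (d) from $f$ to the posterior. Put
$$
\eta_s=\min_{x\ne x'}\bigl\{|a_s(x)-a_s(x')|+d_s(x)+d_s(x')\bigr\}.
$$

\begin{lemma}\label{lem:tie}
For every $(\G_s)$-stopping time $\tau$, every round $s$ and every $\epsilon>0$,
$$
\Prob(\tau<\infty,\ \eta_\tau\le\epsilon)\le C\epsilon,\qquad
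\E\bigl[Z_s\ind\{\eta_s\le Z_s^3\epsilon\}\bigr]\le C\epsilon.
$$
\end{lemma}
\begin{proof}
If $\eta_\tau\le\epsilon$ and $Z_\tau=b_0$, then by \eqref{eq:cover} two distinct designs satisfy $|F(x)-F(x')|\le(1+\Lambda b_0)\epsilon$.
By (d), this has probability at most $C\epsilon$.
Since $\eta_\tau$ is $\G_\tau$-measurable and $\Prob(Z_\tau=b_0\mid\G_\tau)\ge1/4$ on $\{\tau<\infty\}$, the first claim follows.
By the first claim and \eqref{eq:tail}, the expectation is at most
$$
\sum_{j\ge2}j\,\Prob(Z_s>j-1,\ \eta_s\le j^3\epsilon)\le C\epsilon\sum_{j\ge2}j^4e^{-(j-1)^2/2}\le C\epsilon.
$$
\end{proof}

\begin{lemma}\label{lem:push}
Consider a posterior $\mathcal N(\mu,\Sigma)$ with $\Sigma=(K^{-1}+\Gamma)^{-1}$, and define $\sigma$, $a$ and $d$ from it as before.
Let $A\ge1$, $x\in\X$ and $\emptyset\ne S\subset\X\setminus\{x\}$.
Suppose that $\sigma(x,w)\ge d(x)/A$ for all $w$, and that $a(x')\le a(x)+Ad(x)$ and $d(x')\le Ad(x)$ for all $x'\in S$.
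Then $F(x)\ge\max_SF+d(x)$ has posterior probability at least $c_A$, where the constant $c_A>0$ may also depend on $A$.
\end{lemma}
\begin{proof}
By \eqref{eq:precision}, $\Sigma^{-1}\preceq k_\ast I+\Gamma\preceq k_\ast{\rm diag}(1/\Sigma_{ii})$.
The posterior correlation matrix therefore has its eigenvalues in $[1/k_\ast,N]$. On each bounded set, the density of the standardized vector $(f-\mu)/\sigma$ is thus bounded below uniformly in $\Gamma$.

Let $R=(1+A)(1+\Lambda)/\kappa$. By (c), there is $v$ with $\|v\|_\infty\le Rd(x)$ and $\rho(\mu(x,\cdot)+v)\ge a(x)+\kappa Rd(x)$.
Extend $v$ by zero to the other designs, and consider the event that $|f-\mu-v|\le\sigma$ in every coordinate.
In standardized coordinates this is a cube of side $2$ with center in $[-AR,AR]^N$, so its probability is at least $c_A$.
On this event,
$$
F(x)\ge a(x)+(\kappa R-\Lambda)d(x),\qquad\max_SF\le a(x)+A(1+\Lambda)d(x).
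$$
The two right-hand sides differ by $d(x)$.
\end{proof}

\subsection{Evaluations of Poorly Explored Designs}
The following lemma is the main step. Its proof uses levels near $\sqrt{2\log(t/n)}$ for a design with $n$ evaluations, which is the exploration boundary of \citet{lai}.

\begin{lemma}\label{lem:window}
There is a constant $A_1$ such that, for every $x\in\X$ and all $t\ge C$,
$$
\E[Q_x]\le C,\qquad\text{where}\quad
Q_x=\sum_{t/2<s\le t}\frac{d_s(x)}{\beta_s}\,\ind\bigl\{x_s=\tilde x_s=x,\ d_s(x)\ge A_1/\sqrt t\bigr\}.
$$
\end{lemma}
\begin{proof}
Call a round \emph{counted} if it contributes to $Q_x$.
Each counted round increases $n_s(x)$, and $\beta_s\ge1$. By \eqref{eq:count}, for any $n\ge1$,
\begin{equation}\label{eq:crude}
\text{the counted rounds with $n_s(x)\le n$ contribute at most $C\sqrt n$.}
\end{equation}
In particular, $Q_x\le C\sqrt t$.

For $s\le t$, define the \emph{stage} $j_s=\lfloor\log(t/(1+n_s(x)))\rfloor$. It is nonincreasing in $s$ and is known before round $s$.
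Put $\nu_j=te^{-j}$. In stage $j$ we have $\nu_j/e<1+n_s(x)\le\nu_j$, so every $\sigma_{s-1}(x,w)$ is of order $\nu_j^{-1/2}$.
Let $j_0$ be a sufficiently large constant; the constants that it must dominate below do not depend on it.
Choose $A_1$ so large that $d_s(x)\ge A_1/\sqrt t$ implies $j_s\ge j_0$.
For $j\ge j_0$, define the levels $b_\pm=b_\pm(j)$ by
$$
b_-^2=b_0^2+2j-10\log j,\qquad b_+^2=b_0^2+2j+2\log j.
$$
Then $\max\{b_0,\sqrt j\}\le b_-\le b_+\le2\sqrt j$ and $b_+-b_-\le6(\log j)/\sqrt j$. By \eqref{eq:beta},
\begin{equation}\label{eq:levels}
\Prob(\sqrt{\beta_s}\ge b_-)=j^5e^{-j},\qquad\Prob(\sqrt{\beta_s}>b_+)=j^{-1}e^{-j}.
\end{equation}
Let $\tau$ be the first round $s\le t/2$ such that, with $j=j_s$,
$$
j\ge j_0,\qquad b_-\le\sqrt{\beta_s}\le b_+,\qquad n_s(x_s)\ge j^2\nu_j.
$$
Set $\tau=\infty$ if there is no such round. Thus, at the $(\G_s)$-stopping time $\tau$, a much better explored design is preferred to $x$ although the level is high.

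\medskip\noindent\emph{Step 1: the case $\tau=\infty$.}
Suppose that $\tau=\infty$ and $Q_x>0$. Then all rounds $s\le t/2$ lie in stages $j\in[j_0,\log t]$.
Since $\sum_{j\ge j_0}t/j^2<\lfloor t/2\rfloor$, some stage $j$ contains at least $\lceil t/j^2\rceil$ of them.
Consider the first $\lceil t/j^2\rceil$ rounds of that stage.
Each of them with level in $[b_-,b_+]$ evaluates a design whose count is below $j^2\nu_j$. There are therefore at most $2|\X|j^2\nu_j\le j^3\nu_j/4$ such rounds.

For fixed $j$, the levels drawn from the start of stage $j$ onward are independent with law \eqref{eq:beta}.
By \eqref{eq:levels}, the number of the first $\lceil t/j^2\rceil$ of them that fall in $[b_-,b_+]$ is binomial with mean at least $j^3\nu_j/2$.
By Chernoff's bound, it is at most $j^3\nu_j/4$ with probability at most $\exp(-j^3\nu_j/16)$.
Considering $j\le\frac12\log t$ and $j>\frac12\log t$ separately gives $j^3\nu_j\ge\min\{\sqrt t,(\log t)^3/8\}$.
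A union bound over $j$ yields $\Prob(\tau=\infty,\,Q_x>0)\le1/t$ for large $t$. Hence $\E[Q_x\ind\{\tau=\infty\}]\le C$.

\medskip\noindent\emph{Step 2: the state at time $\tau$.}
Suppose now that $\tau<\infty$, and write $j=j_\tau$, $\nu=\nu_j$ and $x'=\hat x_\tau$.
By \eqref{eq:count} and \eqref{eq:query}, both $d_\tau(x')$ and $d_\tau(\tilde x_\tau)$ are at most $C/(j\sqrt\nu)$.
In particular $x'\ne x$, because $d_\tau(x)\ge c/\sqrt\nu$. By \eqref{eq:slope},
\begin{equation}\label{eq:cert}
U_\tau(x;b_-)\le U_\tau(\tilde x_\tau;\sqrt{\beta_\tau})\le m_\tau+C/\sqrt{j\nu}.
\end{equation}
Let $k_\tau$ be the least integer $k\ge1$ with $m_\tau-a_\tau(x)\le k\sqrt{j/\nu}$.
The pair $(x,x')$ shows that $\eta_\tau\le Ck_\tau\sqrt{j/\nu}$. By Lemma \ref{lem:tie}, for all $j$ and $k$,
\begin{equation}\label{eq:state}
\Prob(\tau<\infty,\ j_\tau=j,\ k_\tau=k)\le Ck\sqrt{j/\nu_j}.
\end{equation}

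Until the end of Step 4, all probabilities are conditional on $\G_\tau$. For each input $i$ and $s\ge\tau$, put
$$
W_s(i)=\frac{\mu_{s-1}(i)-\mu_{\tau-1}(i)}{\sigma_{\tau-1}(i)},\qquad
v_s(i)=1-\frac{\sigma_{s-1}^2(i)}{\sigma_{\tau-1}^2(i)}\in[0,1],\qquad
Y=\max_i\sup_{s\ge\tau}|W_s(i)|.
$$
By the Gaussian update formula, $v_{s+1}(i)$ is $\G_s$-measurable, and given $\G_s$ the increment $W_{s+1}(i)-W_s(i)$ is centered normal with variance $v_{s+1}(i)-v_s(i)$.
Thus $\exp(\pm\lambda W_s(i)-\lambda^2v_s(i)/2)$ are martingales that start at $1$.
Ville's inequality states that a nonnegative martingale starting at $1$ ever reaches $e^u$ with probability at most $e^{-u}$. For $\lambda,u,z>0$, it gives
\begin{equation}\label{eq:ville}
\Prob\Bigl(\exists s,i:\ |W_s(i)|\ge\frac{\lambda v_s(i)}2+\frac u\lambda\Bigr)\le2Ne^{-u},\qquad
\Prob(Y>z)\le2Ne^{-z^2/2}.
\end{equation}
The second bound follows from the first with $\lambda=z$ and $u=z^2/2$.
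Finally, in every counted round $s$, the design $x$ maximizes the upper bound. Hence
\begin{equation}\label{eq:must}
U_s(x;\sqrt{\beta_s})\ge a_s(x')\ge m_\tau-CY/(j\sqrt\nu).
\end{equation}

\medskip\noindent\emph{Step 3: a bound for large $k_\tau$.}
We have $U_s(x;\sqrt{\beta_s})\le a_\tau(x)+C(Y+\sqrt{\beta_s})/\sqrt\nu$.
If $k_\tau=k\ge2$, then \eqref{eq:must} shows that a counted round requires $\max\{Y,\sqrt{\beta_s}\}>ck\sqrt j$.
Each round contributes at most $C/\sqrt\nu$, and $t=\nu e^j$. By \eqref{eq:beta} and \eqref{eq:ville}, there is a constant $k_0$ such that
\begin{equation}\label{eq:large}
\E[Q_x\mid\G_\tau]\le C\sqrt\nu\,e^{j-ck^2j}\le C\sqrt\nu\,e^{-ck^2j/2}\qquad\text{if }k\ge k_0.
\end{equation}

\medskip\noindent\emph{Step 4: a bound for every $k_\tau$.}
We claim that
\begin{equation}\label{eq:small}
\E[Q_x\mid\G_\tau]\le C\Bigl(\frac{\sqrt\nu\log j}{j^2}+\frac1{\sqrt\nu}\Bigr).
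\end{equation}
By \eqref{eq:levels}, the expected number of rounds in $(\tau,t]$ with $\sqrt{\beta_s}>b_+$ is at most $\nu/j$. Each contributes at most $C/(j\sqrt\nu)$, for a total of $C\sqrt\nu/j^2$.
By \eqref{eq:ville}, the event $\{Y>0.8\,b_-\}$ contributes at most
$$
C\sqrt t\,e^{-0.32\,b_-^2}\le C\sqrt\nu\,j^{3.2}e^{-0.14j}\le C\sqrt\nu/j^2.
$$

It remains to consider counted rounds $s$ with $\sqrt{\beta_s}\le b_+$ on the event $\{Y\le0.8\,b_-\}$.
For such a round, \eqref{eq:cert} and \eqref{eq:must} give $U_s(x;\sqrt{\beta_s})\ge U_\tau(x;b_-)-C/\sqrt{j\nu}$.
Consequently, for a large constant $C_\ast$, some input $i=(x,w)$ satisfies
\begin{equation}\label{eq:escape}
|W_s(i)|+\sqrt{\beta_s}\sqrt{1-v_s(i)}\ge b_--C_\ast/\sqrt j.
\end{equation}
Indeed, otherwise the enlargement of $B_s(x;\sqrt{\beta_s})$ by $cC_\ast/\sqrt{j\nu}$ would lie in $B_\tau(x;b_-)$.
Conditions (a) and (b) would then give $U_\tau(x;b_-)\ge U_s(x;\sqrt{\beta_s})+\kappa cC_\ast/\sqrt{j\nu}$, a contradiction.

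Let $\mathcal E$ be the event that $|W_s(i)|\le b_-v_s(i)/4+4(\log j)/b_-$ for all $s\ge\tau$ and all $i$.
Taking $\lambda=b_-/2$ and $u=2\log j$ in \eqref{eq:ville} gives $\Prob(\mathcal E^c)\le2N/j^2$.

Since $Y\le0.8\,b_-$ and $b_+\le2b_-$, inequality \eqref{eq:escape} implies $\sqrt{1-v_s(i)}\ge1/20$. Hence $n_s(x)\le C\nu$ by \eqref{eq:count}.
By \eqref{eq:crude}, the expected contribution of the remaining rounds on $\mathcal E^c$ is at most $C\sqrt\nu/j^2$.

On $\mathcal E$ we have $Y\le0.3\,b_-$, so \eqref{eq:escape} forces $\sqrt{\beta_s}\ge b_-/2$. The round thus contributes at most $C/(j\sqrt\nu)$.
Using $\sqrt{1-v}\le1-v/2$ in \eqref{eq:escape}, we also obtain
$$
\frac{b_-v_s(i)}4\le b_+-b_-+\frac{4\log j}{b_-}+\frac{C_\ast}{\sqrt j},
\qquad\text{so}\qquad v_s(i)\le\frac{C\log j}j\le\frac12.
$$
Therefore $\sigma_{s-1}^{-2}(i)-\sigma_{\tau-1}^{-2}(i)\le C\nu(\log j)/j$.
The first part of \eqref{eq:count} gives $n_s(x)-n_\tau(x)\le C(1+\nu(\log j)/j)$.
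Since each counted round increases $n_s(x)$, there are at most $C(1+\nu(\log j)/j)$ such rounds. This proves \eqref{eq:small}.

\medskip\noindent\emph{Step 5: summation.}
We use \eqref{eq:small} for $k<k_0$ and \eqref{eq:large} for $k\ge k_0$.
We bound the probability of each state by \eqref{eq:state}, except that for the term $\nu^{-1/2}$ we bound it by $1$. This gives
$$
\E[Q_x\ind\{\tau<\infty\}]\le C\sum_{j_0\le j\le\log t}\Bigl(\frac{\log j}{j^{3/2}}+\frac{e^{j/2}}{\sqrt t}+\sum_{k\ge k_0}k\sqrt j\,e^{-ck^2j/2}\Bigr)\le C.
$$
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Since $r_t\le2\Lambda\|f\|_\infty$, it suffices to prove $\E[r_t]\le C/t$ for large $t$. Put $h=t^{-1/2}$.

If $d_s(\hat x_s)>A_0h$, then \eqref{eq:query} and \eqref{eq:count} give $1+n_s(x_s)\le Ct/A_0^2$. This can happen in at most $C|\X|t/A_0^2$ rounds.
Fix the constant $A_0$ so that this number is at most $t/4$. Then the set
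$$
\mathcal T=\{s:\ t/2<s\le t,\ d_s(\hat x_s)\le A_0h\}
$$
always has at least $t/4$ elements. Whether $s\in\mathcal T$ is known before round $s$.

\medskip\noindent\emph{Step 1: reduction to the rounds in $\mathcal T$.}
Let $H=\{x:d_t(x)\le A_0h\}$ and $\Delta=F(x^\ast)-\max_HF$.
Posterior variances do not increase, so $\hat x_s\in H$ for every $s\in\mathcal T$. Hence $H\ne\emptyset$ and $0\le\Delta\le\frac4t\sum_{s\in\mathcal T}r_s$.
By \eqref{eq:cover} and the definition of $\hat x_t$,
$$
r_t-\Delta=\max_HF-F(\hat x_t)\le\Lambda Z_t\bigl(A_0h+d_t(\hat x_t)\bigr).
$$
If $\hat x_t\notin H$, then $\E_{t-1}[r_t-\Delta]\le Cd_t(\hat x_t)$. In this case Lemma \ref{lem:push}, with $x=\hat x_t$ and $S=H$, gives $d_t(\hat x_t)\le C\,\E_{t-1}[\Delta]$.

If $\hat x_t\in H$, then $r_t-\Delta\le CZ_th$. If in addition $r_t>\Delta$, some other $x\in H$ has $F(x)>F(\hat x_t)$. By \eqref{eq:cover}, this implies $0\le m_t-a_t(x)\le CZ_th$, and so $\eta_t\le CZ_t^3h$.
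By Lemma \ref{lem:tie}, the case $\hat x_t\in H$ contributes at most $Ch^2$ to $\E[r_t-\Delta]$. We conclude that
\begin{equation}\label{eq:reduce}
\E[r_t]\le C\,\E[\Delta]+Ch^2\le\frac Ct\Bigl(1+\E\Bigl[\sum_{s\in\mathcal T}r_s\Bigr]\Bigr).
\end{equation}

\medskip\noindent\emph{Step 2: charging regret to evaluations.}
Comparing the chance of an error with the chance of exploration is familiar from the analysis of Thompson sampling \citep{agrawal}. Here we make such a comparison at every level.

Fix the history before a round $s\in\mathcal T$, and omit the index $s$.
Let $\tilde x(b)$ be the value of $\tilde x$ at level $b$.
By \eqref{eq:query}, there is a constant $A\ge A_1$ such that $\tilde x(b)$ is the evaluated design whenever $d(\tilde x(b))\ge Ah$. Put
\begin{gather*}
d^+(b)=d(\tilde x(b))\,\ind\{d(\tilde x(b))\ge Ah\},\qquad V(b)=\max_xU(x;b)-m,\\
J(z)=(b_0+1)\int_{b_0}^{b_0+1}d^+(b)\,db+\int_{b_0}^zd^+(b)\,db.
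\end{gather*}
The function $V$ is nondecreasing and Lipschitz, and $V(0)=0$. For $b\ge b_0$ and $0\le b'\le b$, inequality \eqref{eq:slope} gives
$$
V(b)-V(b')\le U(\tilde x(b);b)-U(\tilde x(b);b')\le\Lambda(b-b')\bigl(Ah+d^+(b)\bigr).
$$
Taking $b'=0$ and averaging over $b\in[b_0,b_0+1]$ bounds $V(b_0)$. Letting $b'\uparrow b$ bounds the derivative of $V$ almost everywhere. Together these yield
$$
V(z)\le\Lambda(z+1)Ah+\Lambda J(z)\qquad(z\ge b_0).
$$

Let $Z^+=Z+1/Z$. By \eqref{eq:cover} and \eqref{eq:slope}, we have $F(x^\ast)+c\,d(x^\ast)/Z\le m+V(Z^+)$ and $F(\hat x)\ge m-\Lambda A_0Zh$. Hence, for a constant $C'$,
$$
r+c\,d(x^\ast)/Z\le\Lambda J(Z^+)+C'Zh.
$$
If $\Lambda J(Z^+)\ge C'Zh$, then $r\le2\Lambda J(Z^+)$.
Otherwise $r\le CZh$ and $d(x^\ast)\le CZ^2h$. If also $r>0$, then $x^\ast\ne\hat x$ and $0\le m-a(x^\ast)\le\Lambda Z(d(x^\ast)+d(\hat x))$, so that $\eta\le CZ^3h$.
In all cases,
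\begin{equation}\label{eq:pointwise}
r\le2\Lambda J(Z^+)+CZh\,\ind\{\eta\le CZ^3h\}.
\end{equation}

Since $(Z^+)^2\le Z^2+3$, inequality \eqref{eq:tail} shows that $\{Z^+>b\}$ has conditional probability at most $Ce^{-b^2/2}/b$ for all $b\ge b_0$.
By \eqref{eq:beta}, the density of $\sqrt\beta$ is $Nbe^{-b^2/2}$ on $[b_0,\infty)$. Therefore
$$
\E_{s-1}[J(Z^+)]\le C\int_{b_0}^\infty\frac{d^+(b)}{b^2}\,Nbe^{-b^2/2}\,db=C\,\E_{s-1}\Bigl[\frac{d^+(\sqrt{\beta_s})}{\beta_s}\Bigr].
$$

\medskip\noindent\emph{Step 3: conclusion.}
By the choice of $A$, the sum of $d^+(\sqrt{\beta_s})/\beta_s$ over $s\in\mathcal T$ is at most $\sum_xQ_x$.
Summing \eqref{eq:pointwise} and applying Lemmas \ref{lem:tie} and \ref{lem:window} gives
$$
\E\Bigl[\sum_{s\in\mathcal T}r_s\Bigr]\le C\sum_x\E[Q_x]+Cth^2\le C.
$$
With \eqref{eq:reduce}, this proves $\E[r_t]\le C/t$. Summing over $t$ gives the bound on $\E[R_T]$.
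\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Put $h=t^{-1/2}$, and reveal a table of $t$ independent noisy observations of every input.
The first $t-1$ rounds of any algorithm can be simulated from this table. It is therefore enough to bound the regret of an estimate that depends on the table and on independent randomness.

The posterior covariance given the table is $\Sigma_t=(K^{-1}+t\sn^{-2}I)^{-1}$. By \eqref{eq:precision}, all posterior standard deviations lie in $[ch,Ch]$.
The posterior mean $\mu$ has law $\mathcal N(0,K-\Sigma_t)$, and $0\prec K-\Sigma_1\preceq K-\Sigma_t\preceq K$. On each bounded set, its density is thus bounded below uniformly in $t$.

Let $\mathcal A\subset\mathbb R^N$ be the set of $\mu$ for which the two largest of the values $\rho(\mu(x,\cdot))$ differ by at most $h$.
If $\mu\in\mathcal A$, one of the two corresponding designs differs from the estimate $\hat x_t$. Lemma \ref{lem:push}, applied to that design with $S=\{\hat x_t\}$, shows that the posterior expected regret is at least $ch$.
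It remains to prove $\Prob(\mu\in\mathcal A)\ge ch$.

By (c), there is $g$ with $\|g\|_\infty\le3\Lambda/\kappa$ and $\rho(g)\ge\rho(0)+3\Lambda$.
Fix distinct designs $x$ and $x'$. For $\theta\in[0,1]$, let $p(\theta)\in\mathbb R^N$ equal $(1-\theta)g$ at design $x$, $\theta g$ at design $x'$, and zero elsewhere.
For $u\in[-1,1]^N$, consider the value of $\rho$ at design $x$ of $u+p(\theta)$, minus the largest value at the other designs.
This difference is $C$-Lipschitz in $\theta$, positive at $\theta=0$ and negative at $\theta=1$.
Hence $u+p(\theta)\in\mathcal A$ for all $\theta$ in an interval of length at least $ch$. By Fubini's theorem,
$$
2^Nch\le\int_0^1{\rm vol}\{u\in[-1,1]^N:u+p(\theta)\in\mathcal A\}\,d\theta\le{\rm vol}(\mathcal A\cap[-R,R]^N),
$$
where $R=1+3\Lambda/\kappa$. Thus $\Prob(\mu\in\mathcal A)\ge ch$, and $\E[r_t]\ge ch^2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:query}}\label{app:query}
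\begin{proof}
By Theorem \ref{thm:main}, it suffices to bound the expected sum of $F(\hat x_s)-F(x_s)$.
If $x_s\ne\hat x_s$, then $x_s=\tilde x_s$. Hence $m_s\le a_s(x_s)+\Lambda\sqrt{\beta_s}\,d_s(x_s)$, and $d_s(\hat x_s)\le Cd_s(x_s)$ by \eqref{eq:query}.
In such a round, both $\eta_s$ and $\E[F(\hat x_s)-F(x_s)\mid\G_s]$ are at most $C\sqrt{\beta_s}\,d_s(x_s)$.

Let $\bar\beta=2\log N+4\log T$, so that $\Prob(\beta_s>\bar\beta)=T^{-2}$. By the Cauchy--Schwarz inequality, the rounds with $\beta_s>\bar\beta$ contribute at most $C$ in total.
For the other rounds, note that the time of the $n$-th evaluation of a design is a $(\G_s)$-stopping time.
By \eqref{eq:count} and Lemma \ref{lem:tie}, that evaluation contributes at most $C\sqrt{\bar\beta/n}\cdot C\sqrt{\bar\beta/n}$ in expectation.
Summing over the designs and over $n\le T$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:singular}}
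\begin{proof}
Fix the history before round $s$. For $b\ge b_0$, let $x_s(b)$ be the design evaluated at level $b$. Put $\omega(b)=4\Lambda b\,d_s(x_s(b))$ and $\omega_s=\omega(\sqrt{\beta_s})$.

We begin with the width inequality from the proof of Theorem 4.1 of \citet{inatsu25}.
Let $b\ge Z_s$, take all bounds at level $b$, and put $L^\ast=\max_xL_s(x)$. Since $L^\ast\le m_s\le U_s(\hat x_s)$,
\begin{align*}
r_s&\le(U_s(x^\ast)-L^\ast)_++L^\ast-L_s(\hat x_s)\\
&\le\bigl(U_s(\tilde x_s)-L_s(\tilde x_s)\bigr)+\bigl(U_s(\hat x_s)-L_s(\hat x_s)\bigr)\le\omega(b).
\end{align*}
Let $\underline\omega(z)=\inf_{b\ge z}\omega(b)$, which is nondecreasing.
Almost surely, a positive $r_s$ equals $\ell(f)$ for some $\ell\in\mathcal L$. Hence
$$
r_s\le\sum_{\ell\in\mathcal L}I_\ell,\qquad I_\ell=|\ell(f)|\,\ind\{|\ell(f)|\le\underline\omega(Z_s)\}.
$$

Fix $\ell$, let $\sigma_\ell$ be its posterior standard deviation, and put $\ell_y=\ell(\mu_{s-1})+\sigma_\ell y$.
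Then $\ell(f)=\ell_Y$ for a standard normal variable $Y$. If $\sigma_\ell=0$, we take $Y$ to be an independent auxiliary variable.
Each standardized posterior error has the form $\theta_iY+\sqrt{1-\theta_i^2}\,Y_i$, where the vector $(Y_i)$ is independent of $Y$ and each $Y_i$ is standard normal or zero.
Thus $Z_s^2\le Y^2+\max\{b_0^2,\max_iY_i^2\}$.
By \eqref{eq:beta} and the bound $\Prob(Y_i^2>z)\le e^{-z/2}$, the last maximum is stochastically dominated by $\beta_s$.
With probabilities taken over $\beta_s$ only, we obtain
\begin{align*}
\E_{s-1}[I_\ell]&\le\frac1{\sqrt{2\pi}}\int|\ell_y|\,e^{-y^2/2}\,\Prob\bigl(|\ell_y|\le\omega(\sqrt{\beta_s+y^2})\bigr)\,dy\\
&=\frac1{\sqrt{2\pi}}\int|\ell_y|\,\Prob\bigl(\xi_s\ge y^2,\ |\ell_y|\le\omega_s\bigr)\,dy
\le\frac{\E_{s-1}[\omega_s\lambda_s]}{\sqrt{2\pi}}.
\end{align*}
Here the equality is the memoryless property of $\xi_s$, and $\lambda_s$ is the length of $\{y:|y|\le\sqrt{\beta_s},\ |\ell_y|\le\omega_s\}$.

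We have $\lambda_s\le2\sqrt{\beta_s}\,\omega_s/\max\{\omega_s,\sqrt{\beta_s}\,\sigma_\ell\}$ whenever $\omega_s>0$.
If $\lambda_s>0$ and $|Y|\le1$, then $|\ell(f)|\le\omega_s+2\sqrt{\beta_s}\,\sigma_\ell$, and therefore
$$
\omega_s\lambda_s\le\frac{6\sqrt{\beta_s}\,\omega_s^2}{\max\{\omega_s,|\ell(f)|\}}.
$$
The left-hand side is $\G_s$-measurable, and $\Prob(|Y|\le1\mid\G_s)>2/3$. For every $\epsilon>0$, it follows that
\begin{equation}\label{eq:Il}
\E[I_\ell]\le4\,\E\Bigl[\frac{\sqrt{\beta_s}\,\omega_s^2}{\max\{\omega_s,|\ell(f)|\}}\Bigr]
\le4\,\E\Bigl[\frac{\sqrt{\beta_s}\,\omega_s^2}{\max\{\epsilon,|\ell(f)|\}}+\sqrt{\beta_s}\,\epsilon\,\ind\{|\ell(f)|\le\epsilon\}\Bigr],
\end{equation}
where the last step uses $\omega_s\le\omega_s^2/\epsilon+\epsilon$ when $|\ell(f)|\le\epsilon$.

Choose $\epsilon=v_\ell/\sqrt T$. The prior density of $|\ell(f)|$ is at most $1/v_\ell$, so
$$
\E\bigl[1/\max\{\epsilon,|\ell(f)|\}\bigr]\le(2+\log T)/v_\ell,\qquad T\epsilon\,\Prob(|\ell(f)|\le\epsilon)\le v_\ell.
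$$
Let $\beta_{\max}=\max_{s\le T}\beta_s$. By \eqref{eq:mig},
$$
\sum_{s\le T}\sqrt{\beta_s}\,\omega_s^2\le16\Lambda^2\beta_{\max}^{3/2}\sum_{s\le T}d_s(x_s)^2\le16\Lambda^2\beta_{\max}^{3/2}C_1\gamma_T.
$$
The sequence $(\beta_s)$ is independent of $f$, and $\beta_{\max}$ is stochastically dominated by $2\log(NT)+\chi_2^2$.
Summing \eqref{eq:Il} over $s$ and $\ell$ gives the stated bound.

In the uncontrollable setting, only the sum of the variances has to be treated differently.
The variable $w_s$ is independent of $f$, of the sequence $(\beta_i)$ and of the earlier rounds. Hence
$$
\E\Bigl[\sum_{s\le T}d_s(x_s)^2\Bigm|f,(\beta_i)\Bigr]\le\frac1{p_{\min}}\E\Bigl[\sum_{s\le T}\sigma_{s-1}^2(x_s,w_s)\Bigm|f,(\beta_i)\Bigr]\le\frac{C_1\gamma_T}{p_{\min}},
$$
and the same summation applies after conditioning on $f$ and $(\beta_i)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limits}}
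\begin{proof}
(i) Reveal $T$ observations of each design, as in the proof of Theorem \ref{thm:lower}.
The two sample means are sufficient. After multiplication by $\sqrt T$, they are observations of two independent standard normal values with standard normal noise.
The Bayes regret of this fixed problem is a constant $c>0$. Hence $\E[r_t]\ge c/\sqrt T$ for every $t\le T$.

(ii) For $j\ge7$, choose an interval $I_j\subset[4/(j+1),4/j]$ of length at least $j^{-2}$ with endpoints in $2^{-j}\mathbb Z$.
Set $\rho(g)={\rm dist}(g,2^{-j}\mathbb Z)$ on $I_j$, and $\rho(g)=0$ outside these intervals. This function is $1$-Lipschitz.

For large $t$, take $j$ with $2^{-j}\le t^{-1/2}<2^{1-j}$, and reveal $t$ observations of each design.
With probability at least $cj^{-4}$, both posterior means lie in $I_j$.
The two posteriors are independent, and their standard deviations are of order $2^{-j}$.
On this event, each of $\{F(x)\ge2^{-j}/4\}$ and $\{F(x)\le2^{-j}/8\}$ therefore has posterior probability at least $c$, for both designs $x$.
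Whichever design is chosen, its posterior expected regret is at least $c\,2^{-j}$.
Thus $\E[r_t]\ge cj^{-4}2^{-j}\ge c\,t^{-1/2}\log^{-4}t$.
\end{proof}

\end{document}
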